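# What Can One Thermodynamic Block Compute? Margins and Formula Depth at the Dobrushin Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermodynamic neural networks chain shallow Ising blocks, rounding the time-averaged output of each block before passing it on. We ask what a single Ising machine can compute at equilibrium when it may use any number of spins. We fix the Dobrushin constant $\kappa$, the largest total coupling of a free spin to other free spins, and determine the best output margin of every Boolean function up to a polynomial. For fixed $\kappa<1$, depth collapses: the margin is governed by low-degree polynomials in threshold functions. For $\kappa=1$, it is governed by randomized formula depth, and the functions with inverse-polynomial margin are exactly nonuniform $\mathsf{NC}^1$. For fixed $\kappa>1$, exponentially many spins give every function a constant margin. Two-layer blocks attain all three rates. We also show that, for given couplings at the tree uniqueness threshold, a magnetization can be estimated to within $\epsilon$ by reading only $\mathrm{poly}(1/\epsilon)$ of the external fields.

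## 1 Introduction

An Ising machine can act as a classifier. Some spins are pinned to the input, the others fluctuate, and the answer is the sign of the time average of an output spin. Moore [2] proved that every tanh network with one hidden layer can be run this way. Moore et al. [1] built deep image classifiers by connecting such *thermodynamic blocks* in series.

The depth of those models comes from the circuits between the blocks, which average, round and pin. It is natural to ask whether the spins could supply depth themselves. Their couplings act in both directions, so the equilibrium of even a two-layer block is a recurrent computation. In [1] this feedback is treated as a source of error, but it might also be a resource.

Any function can be computed if both the number of spins and the number of sweeps are unlimited. We therefore leave the number of spins unlimited and ask how strong the output signal can be made. The answer is controlled by the Dobrushin constant, which [1, Appendix C] introduces and then sets aside as too crude for predicting mixing times. For computational power it gives the exact threshold.

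### 1.1 Main Contributions

A machine has *margin* $\gamma$ if its equilibrium output has the correct sign and magnitude at least $\gamma$ on every input. Resolving a mean of size $\gamma$ takes on the order of $\gamma^{-2}$ independent samples. For each fixed bound $\kappa$ on the Dobrushin constant, we find the best margin of every Boolean function, up to a polynomial (Theorem 5).

The main case is $\kappa=1$. A machine of any size and topology with margin $\gamma$ can then be replaced by a randomized formula of depth $O(\log(2/\gamma))$ whose leaves are threshold functions. Conversely, a formula of depth $d$ compiles into one block with $2^{O(d)}$ spins and sweeps, and no intermediate rounding.

The neighboring regimes are different. For inner product mod 2, the best margin is $2^{-\Theta(n)}$ below the threshold, $n^{-\Theta(1)}$ at it, and $\Theta(1)$ above it. Below the threshold we also prove a converse to the correspondence of [2]. If its fields are bounded, a machine of any size is approximated by a polynomial-size network with one hidden layer.

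### 1.2 Relation to Previous Work

Boltzmann machines have been compared with threshold circuits [3] and with feed-forward networks [4]. Their representational limits are studied in [5, 6], in terms of the number of hidden units and the size of the weights. The closest result to ours is by Moitra, Mossel and Sandon [7]. They place root inference on a regular Ising tree in $\mathsf{NC}^1$ and show that it can be $\mathsf{NC}^1$-hard. Their circuits grow with the tree. Ours apply to graphs with cycles, and their depth depends only on the margin.

Strictly inside the uniqueness region, marginals are accessible by correlation decay [8], interpolation [9, 10] and perfect local sampling [11]. At the threshold, there are samplers that run in time polynomial in the number of spins [12], and near-linear time for zero-field ferromagnets of bounded degree [13]. The only size-independent method we know there truncates the tree of self-avoiding walks, as in [14]. It needs depth of order $\epsilon^{-2}$, and so reads $\exp(\Theta(\epsilon^{-2}))$ fields at fixed degree. Theorem 6(d) reduces this count to $\mathrm{poly}(1/\epsilon)$, with no bound on the degree.

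Our argument below the threshold adapts Barvinok's interpolation method [9], with complex contraction as in [10]. At the threshold we borrow multilevel Monte Carlo [15], its recursive use in multilevel Picard schemes [16], a heavy-tailed rescaling akin to precision sampling [17], and Karchmer–Wigderson games [18]. The new steps are a seminorm that measures approximability by formulas, and an integral inequality that controls it as the machine approaches criticality.

## 2 Architecture

### 2.1 The Block as an Ising Machine

A *machine* with input $x\in\{\pm1\}^n$ has finitely many free spins $\sigma_i\in\{\pm1\}$, distributed as

$$
\mathbb P[\sigma\mid x]\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i(x)\sigma_i\Big).
$$

Here $J$ is symmetric with zero diagonal. Each $h_i$ is an arbitrary affine function, which collects the bias and the couplings to the pinned inputs. One spin $o$ is the output, and $\mu(x)=\mathbb E[\sigma_o\mid x]$. The *Dobrushin constant* is

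$$
\kappa(J)=\max_i\sum_j|J_{ij}|.
$$

We have absorbed the temperature gradient into $J$, so this is $\delta\kappa$ in the notation of [1].

A *block* is a machine whose free spins form a bipartite graph, with a hidden layer and an output layer containing $o$. This is the block of [1] for a $1\times1$ image with one constant input channel. In particular, every tree is a block.

Following [2], a machine computes $f:\{\pm1\}^n\to\{\pm1\}$ with *margin* $\gamma>0$ if $f(x)\mu(x)\ge\gamma$ for all $x$. Let $\gamma_\kappa(f)$ be the supremum of the margin over all machines with $\kappa(J)\le\kappa$.

### 2.2 Gibbs Sampling

A sweep of a block resamples the hidden layer and then the output layer. The *Gibbs consensus* is the sign of the average $\bar\sigma$ of $\sigma_o$ over $G$ sweeps. The following standard estimates, proved in Appendix A, relate margins to sweep counts. We write $|J|$ for the entrywise absolute value.

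**Lemma 1.** *For a block, let $\tau=\sum_{t\ge0}\min\{1,(|J|^{2t}\mathbf 1)_o\}$. From any initial state, $\mathbb E(\bar\sigma-\mu)^2\le8\tau/G$. In stationarity, $\operatorname{Var}\bar\sigma\ge(1-\mu^2)/G$.*

Thus $24\tau/\gamma^2$ sweeps give the correct consensus with probability at least $2/3$, and $\tau\le1/(1-\kappa(J))$ when $\kappa(J)<1$. In the other direction, the stationary standard error falls below $|\mu|$ only when $G\ge\mu^{-2}-1$.

### 2.3 Two Measures of Complexity

A *threshold function* is the sign of an affine function of $x$, with $\operatorname{sign}0=1$. Constants are included. A *formula* is a binary tree of AND and OR gates with threshold functions at its leaves. We define:

- $w(f)$ is the least integer $k\ge1$ such that some random product $Q$ of $k$ threshold functions satisfies $f(x)\,\mathbb EQ(x)\ge2^{-k}$ for all $x$.
- $d(f)$ is the least integer $d\ge1$ such that some random formula of depth at most $d$ equals $f(x)$ with probability at least $2/3$, for each $x$.

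The Fourier expansion of $f$ shows that $w(f)\le n$.

Logarithms are to base 2. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is stated.

## 3 Compiling Functions into Blocks

We begin with one construction for each regime. Two of them are trees, for which we use the following rule. Call $\operatorname{artanh}$ of the root magnetization the *effective field* of a tree. Attaching a tree with effective field $y$ to a new spin, by a coupling $\pm J_0$, adds $\pm\psi(y)$ to the effective field of that spin, where

$$
\psi(y)=\operatorname{artanh}(\tanh J_0\tanh y).
$$

The function $\psi$ is odd and $|\psi|\le J_0$. Its derivative is positive, equals $\tanh J_0$ at zero, and strictly decreases on $[0,\infty)$.

### 3.1 Products Below the Threshold

**Proposition 2.** *Fix $0<\kappa<1$. Suppose a random product $Q$ of $k\ge1$ threshold functions, supported on $S$ products, has $f\,\mathbb EQ\ge2^{-k}$. Then a tree with $S2^{O(k)}$ spins and $\kappa(J)\le\kappa$ computes $f$ with margin $2^{-O_\kappa(k)}$.*

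*Proof.* Let $J_0=\kappa/5$, and let constants depend on $\kappa$. For now, allow leaves pinned to the values of threshold functions. For each product $Q$ of $j$ such functions we build a tree with effective field exactly $y_jQ(x)$, where $0<y_j\le1$. For $j=0$, use one spin with field $1$.

To multiply $Q$ by a threshold function $T$, put $\nu=\psi(y_j)$ and create four spins indexed by $e,e'\in\{\pm1\}$. Give each a bias $J_0$, a coupling $eJ_0$ to a leaf pinned to $T$, and a coupling $e'J_0$ to a copy of the tree for $Q$. Join it to a new root by the coupling $-ee'J_0$. The new effective field is

$$
-\sum_{e,e'}ee'\,\psi(J_0+eJ_0T+e'\nu Q)=TQ\int_{-\nu}^{\nu}\big(\psi'(z)-\psi'(2J_0+z)\big)\,dz.
$$

Call the integral $y_{j+1}$. Since $\nu\le J_0$, the integrand is nonnegative, and it is at least $c$ for $z\in[0,J_0]$. Hence $cy_j\le y_{j+1}\le1$. Every spin has at most five neighbors.

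Let $p_Q$ be the probability of $Q$, and put $\eta=\tanh J_0\tanh y_k$. Join the tree for $Q$ to the output spin by the coupling $J_Q$ defined by $\tanh J_Q\tanh y_k=\tanh(\eta p_Q)$. Then $\tanh J_Q\le p_Q\tanh J_0$, so $J_Q\le p_QJ_0$ and $\kappa(J)\le\kappa$. The output has effective field $\eta\,\mathbb EQ$.

Finally, replace each pinned leaf by a free spin in a sufficiently strong affine field. By continuity, at least half the margin remains. ∎

### 3.2 Formulas at the Threshold

A critical mean-field magnet responds to a small field $h$ with magnetization about $(3h)^{1/3}$. The cube root preserves the sign and suppresses variation in magnitude, so the magnet can serve as a restoring organ in the sense of von Neumann [19]. We arrange such magnets along a temperature gradient.

**Proposition 3.** *Suppose a random formula of depth at most $d$, supported on $S$ formulas, equals $f(x)$ with probability at least $2/3$ for each $x$, where $d\ge1$. Then a block with $S2^{O(d)}$ spins and $\kappa(J)\le1-2^{-O(d)}$ computes $f$ with margin $2^{-O(d)}$. Its consensus is correct with probability at least $2/3$ after $2^{O(d)}$ sweeps.*

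*Proof.* **The tree.** Write AND and OR as three-input majorities with one constant input. Pad each formula to a complete ternary tree of depth $d$. Replace each gate by a *vote* node followed by a one-input *buffer* node. Add a vote node at the root, whose children are the outputs of the $S$ formulas.

The leaves now have level $0$, the votes have odd level, and the root has level $L=2d+1$. Give each child $b$ of a node $a$ a weight $p_{ab}$. This is $1/3$ at an ordinary vote, $1$ at a buffer, and the probability of the formula at the root. Let $f_a(x)$ be the truth value of $a$, taken to be $f(x)$ at the root. At every vote, the children with $f_b=f_a$ have total weight at least $2/3$.

Set $\eta_k=100^{-k}$ and $\delta_k=\eta_k^2/300$. For each node $a$ of level $k\ge1$ and each child $b$, put

$$
K_{aa}=1-2\delta_k,\qquad K_{ab}=K_{ba}=\delta_kp_{ab},\qquad h_a=0.
$$

All other entries of $K$ vanish. At each leaf choose an affine field with $f_ah_a\ge2$. Every row of $K$ sums to at most $1-\delta_L/2$.

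**The mean-field solution.** Fix $x$. We seek a solution of $m=\tanh(h+Km)$ of the form $m_a=\eta_ku_a$ at level $k$. For $k\ge1$ the equation becomes

$$
\Gamma_k(u_a)=\sum_bp_{ab}u_b+100^{-4}p_{a'a}u_{a'},\qquad
\Gamma_k(u)=\frac{3(\operatorname{artanh}(\eta_ku)-\eta_ku)}{\eta_k^3}+\frac u{50}. \tag{1}
$$

Here $a'$ is the parent of $a$, and its term is absent at the root. The function $\Gamma_k$ is odd and increasing, and $u^3\le\Gamma_k(u)\le u^3+0.022$ on $[0,1.05]$.

Consider the box in which $f_au_a\in[0.4,1.05]$ at odd levels and $f_au_a\in[0.7,1.05]$ at even levels. Given a point of the box, solve the equation of each node with its neighbors held fixed.

- At a vote, $f_a$ times the right side of (1) lies in $[0.11,1.06]$, because $\frac23(0.7)-\frac13(1.05)>0.116$.
- At a buffer, the same quantity lies in $[0.39,1.06]$.
- At a leaf, the new value satisfies $0.7<\tanh1\le f_au_a\le1$.

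Since $\Gamma_k(0.4)<0.11$, $\Gamma_k(0.7)<0.39$ and $\Gamma_k(1.05)>1.06$, this defines a continuous map of the box into itself. Brouwer's theorem gives a solution $m^*$ with $f\,m^*_{\rm root}\ge0.4\eta_L$.

**The spins.** Replace each node by $N$ hidden spins and $N$ output-layer spins, all with field $h_a$. Couple each hidden spin of $a$ to each output-layer spin of $b$ by $K_{ab}/N$. Then $\kappa(J)\le1-\delta_L/2$.

Let $E$ be the largest expected absolute difference, at equilibrium, between the average of one of these groups of $N$ spins and its target $m_a^*$. Given one layer, the spins of the other are independent. Hence

$$
E\le\kappa(J)E+N^{-1/2}.
$$

Taking $N=(3000\eta_L^{-3})^2$ gives $E\le0.2\eta_L$. The output-layer spins of the root are exchangeable, so any one of them has margin $0.2\eta_L$. Lemma 1 gives the sweep count. ∎

### 3.3 Amplification Above the Threshold

**Proposition 4.** *Fix $\kappa>1$. Every $f$ is computed with margin $c(\kappa)>0$ by a tree with $\kappa(J)\le\kappa$ and $2^{O_\kappa(n)}$ spins. Its consensus is correct with probability at least $2/3$ after $O_\kappa(n)$ sweeps.*

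*Proof.* Choose $\Delta$ so large that $J_0=\kappa/(\Delta+1)$ satisfies $\Delta\tanh J_0>1$ and $2\sqrt\Delta J_0\le1/4$. Apply Proposition 2, with Dobrushin constant $1/4$, to the Fourier expansion of $f$. This gives a tree of size $2^{O(n)}$ whose effective field satisfies $fy\ge2^{-O(n)}$.

Use the roots of copies of this tree as the leaves of a complete $\Delta$-ary tree with couplings $J_0$. Each level applies the odd map $\Delta\psi$. There are $g>1$ and $y_*>0$ such that $\Delta\psi(y)\ge\min\{gy,y_*\}$ for $y\ge0$. After $O_\kappa(n)$ levels the margin is at least $\tanh y_*$.

The operator norm of $|J|$ is at most $2\sqrt\Delta J_0+1/4\le1/2$. If there are $N$ spins, then $(|J|^{2t}\mathbf1)_o\le4^{-t}\sqrt N$. Thus $\tau=O_\kappa(n)$ in Lemma 1. ∎

## 4 Results

Up to a polynomial, no machine has a better margin than these constructions.

**Theorem 5.** *For every $n\ge1$ and every $f:\{\pm1\}^n\to\{\pm1\}$,*

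$$
\log\frac2{\gamma_\kappa(f)}=
\begin{cases}
\Theta(w(f)),&0<\kappa<1,\\
\Theta(d(f)),&\kappa=1,\\
\Theta(1),&\kappa>1.
\end{cases}
$$

*The implied constants depend only on $\kappa$. The same holds if only blocks are allowed.*

The upper bounds on the margin hold under a weaker hypothesis, which suits sparse hardware:

$$
|J_{ij}|\le1\quad\text{and}\quad\sum_{k\ne j}\tanh|J_{ik}|\le\rho\qquad\text{whenever }J_{ij}\ne0. \tag{2}
$$

For $\rho\le1$, condition (2) follows from $\kappa(J)\le\rho$. On graphs of maximum degree $\Delta\ge3$, it also follows from $(\Delta-1)\max_{ij}\tanh|J_{ij}|\le\rho$. The case $\rho=1$ therefore includes the tree uniqueness threshold.

**Theorem 6.** *Consider a machine of any size satisfying (2), and let $0<\epsilon\le1$.*

*(a) If $\rho<1$ and the machine computes $f$ with margin $\gamma$, then $w(f)\le C(\rho)\log(2/\gamma)$.*

*(b) If $\rho<1$ and $|h_i(x)|\le B$ for all $i,x$, then $\mu$ is uniformly within $\epsilon$ of a network $\sum_{j\le W}c_j\tanh\ell_j(x)$ with affine $\ell_j$. Both $W$ and $\sum_j|c_j|$ are at most $(2n/\epsilon)^{C(\rho,B)}$.*

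*(c) If $\rho=1$ and the machine computes $f$ with margin $\gamma$, then $d(f)\le C\log(2/\gamma)$.*

*(d) If $\rho=1$, there is a randomized estimator, depending on $J,o,\epsilon$, that reads at most $(2/\epsilon)^C$ of the fields, chosen nonadaptively. For every real field vector, it estimates $\mathbb E\sigma_o$ to within $\epsilon$ with probability at least $15/16$.*

Part (d) counts queries to the fields and makes no claim about running time. We prove Theorem 6 in Section 5. Parts (a) and (c), together with Propositions 2–4, give Theorem 5.

Recall that nonuniform $\mathsf{NC}^1$ consists of the sequences of functions with Boolean formulas of depth $O(\log n)$ in the input bits.

**Corollary 7.** *For a sequence of Boolean functions $f_n$, the following are equivalent.*

1. *Machines of unrestricted size with $\kappa(J)\le1$ compute $f_n$ with margin $n^{-O(1)}$.*
2. *The sequence lies in nonuniform $\mathsf{NC}^1$.*
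3. *Blocks of polynomial size with $\kappa(J)\le1$ compute $f_n$ with margin $n^{-O(1)}$, and reach the correct consensus with probability at least $2/3$ in polynomially many sweeps from any initial state.*

*Proof.* If 1 holds, then $d(f_n)=O(\log n)$. By Hoeffding's inequality and a union bound, some majority of $O(n)$ sampled formulas is correct on every input. Threshold functions, including majority, have Boolean formulas of logarithmic depth, so 2 holds. Proposition 3 with $S=1$ shows that 2 implies 3, and 3 includes 1. ∎

For example, take a fixed number of feed-forward blocks from [1], with polynomial size and weights. If their output pre-activations always have magnitude at least $n^{-O(1)}$, each tanh can be replaced by a polynomial-size sum of threshold functions. Each output bit of the stack then lies in $\mathsf{NC}^1$, so a single block computes it.

Let $\mathrm{IP}_n(x,y)=(-1)^{\#\{i:\,x_i=y_i=1\}}$. Appendix B shows that $w(\mathrm{IP}_n)=\Theta(n)$ and $d(\mathrm{IP}_n)=\Theta(\log n)$. The three regimes are therefore unconditionally distinct.

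| Bound on Dobrushin constant | Functions with margin $n^{-O(1)}$, any number of spins | Best margin for $\mathrm{IP}_n$ |
|---|---|---|
| fixed $0<\kappa<1$ | those with $w(f)=O(\log n)$ | $2^{-\Theta(n)}$ |
| $\kappa=1$ | nonuniform $\mathsf{NC}^1$ | $n^{-\Theta(1)}$ |
| fixed $\kappa>1$ | all | $\Theta(1)$ |

## 5 Theoretical Limits

We first unfold the machine into a tree (Section 5.1) and treat the case $\rho<1$ (Section 5.2). At $\rho=1$ the recursion on that tree no longer contracts uniformly. We build tools for this case in Sections 5.3 and 5.4, apply them in Section 5.5, and return to Boolean formulas in Section 5.6.

### 5.1 Unfolding the Machine

We use Weitz's self-avoiding walk theorem, in its form for general two-spin systems [8]. It states that the marginal of $o$ equals the root marginal of the Ising model on the tree of self-avoiding walks from $o$. Vertices and edges of the tree inherit their fields and couplings. A walk that closes a cycle ends in a leaf pinned to $\pm1$, by a rule that does not depend on the fields.

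Absorb the pinned leaves into the fields of their parents. We obtain a finite tree with root $o$, on which $\mu=m_o$ and

$$
m_v=\tanh(h_v+r_v)=\frac{a_v+\tanh r_v}{1+a_v\tanh r_v},\qquad
r_v=\sum_{u\text{ child of }v}\operatorname{artanh}(\theta_um_u). \tag{3}
$$

Here $a_v=\tanh h_v$, and $\theta_u$ is the hyperbolic tangent of the coupling above $u$. Under (2) with $\rho\le1$, we have $|\theta_u|\le\tanh1$. The sum of $|\theta_u|$ over the children of a vertex is at most $\rho$, except at the root, where it is at most $2$.

Each $h_v$ is one of the original fields plus a constant of magnitude less than $3$. Each $a_v$ is a convex combination of threshold functions, because $\tanh h=\mathbb E\operatorname{sign}(h-Z)$ when $Z$ has distribution function $(1+\tanh)/2$.

### 5.2 Collapse Below the Threshold

**Lemma 8.** *Let $\rho<1$. Let $\|\cdot\|$ be a submultiplicative norm on the complex functions of $x$, with $\|1\|=1$. Suppose $\|a_v\|\le K$ for all $v$, where $K\ge1$. For $0<\epsilon\le1$ there is a real function $P$ with*

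$$
\max_x|P(x)-\mu(x)|\le\epsilon,\qquad\|P\|\le(2K)^{C(\rho)\log(2/\epsilon)}.
$$

*Proof.* We may assume $\rho\ge2/3$. Replace each $\theta_u$ in (3) by $\lambda\theta_u$, with $\lambda$ complex.

First let $|\lambda|\le1/(48K^2)$. If the children of $v$ have $\|m_u\|\le2K$, the power series of $\operatorname{artanh}$ and $\tanh$ give $\|r_v\|\le1/(6K)$ and $\|\tanh r_v\|\le1/(3K)$. Then (3) gives $\|m_v\|\le\frac32(K+\frac1{3K})\le2K$. By induction, $m_o$ is analytic on this disc, with norm at most $2K$.

Next fix $x$. The function $\Phi(\lambda,y)=\operatorname{artanh}(\lambda\theta\tanh y)$ satisfies

$$
\partial_y\Phi=\theta\,\frac{\lambda(1-\tanh^2y)}{1-\lambda^2\theta^2\tanh^2y},\qquad
\partial_\lambda\Phi=\theta\,\frac{\tanh y}{1-\lambda^2\theta^2\tanh^2y}.
$$

On the compact set where $\lambda\in[0,1]$, $|\theta|\le\tanh1$ and $\tanh y\in[-1,1]$, the two fractions are bounded in magnitude by $1$ and $2.4$. By continuity there is $\eta=\eta(\rho)\in(0,1)$ such that, for $\operatorname{dist}(\lambda,[0,1])\le\eta$ and $|\operatorname{Im}y|\le3\eta$, the function $\Phi$ is analytic and

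$$
|\partial_y\Phi|\le\rho^{-1/2}|\theta|,\qquad|\partial_\lambda\Phi|\le3|\theta|,\qquad|\tanh y|\le2.
$$

Let $U$ be the open neighborhood of $[0,1]$ of radius $(\rho^{-1}-\rho^{-1/2})\eta/3$. For $\lambda\in U$ and $|\operatorname{Im}y|\le\eta$, comparison with the nearest point of $[0,1]\times\mathbb R$ gives $|\operatorname{Im}\Phi|\le|\theta|\eta/\rho$. Inductively, $|\operatorname{Im}r_v|\le\eta$ below the root, and $|\operatorname{Im}r_o|\le3\eta$. So $m_o$ is analytic on $U$, with $|m_o|\le2$.

Let $\Lambda$ map the unit disc conformally onto $U$, with $\Lambda(0)=0$ and $\Lambda'(0)>0$. It is real on the real axis, and $\Lambda(z_0)=1$ for some $z_0=z_0(\rho)\in(0,1)$. The Schwarz lemma gives $|\Lambda(z)|\le2|z|$.

Write $m_o(\Lambda(z))=\sum_kP_kz^k$. Cauchy's estimate, applied to our two bounds, gives $|P_k(x)|\le2$ and $\|P_k\|\le2K(96K^2)^k$. Take $P=\sum_{k\le C(\rho)\log(2/\epsilon)}P_kz_0^k$. ∎

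*Proof of Theorem 6(a).* Let $\|F\|$ be the infimum of $\sum_j|c_j|2^{k_j}$ over expansions $F=\sum_jc_jQ_j$, where $Q_j$ is a product of $k_j\ge0$ threshold functions. Lemma 8 applies with $K=2$ and $\epsilon=\gamma/4$. It gives a real expansion of $P$ with $\sum_j|c_j|2^{k_j}\le A=(2/\gamma)^{C(\rho)}$.

Deleting the terms with $k_j>\log(4A/\gamma)$ changes $P$ by at most $\gamma/4$. Normalize the remaining coefficients, and absorb their signs into the products. This gives a random product with $f\,\mathbb EQ\ge\gamma/(2A)$. Hence $w(f)\le\lceil\log(4A/\gamma)\rceil$. ∎

*Proof of Theorem 6(b).* Let $\|F\|$ be the infimum of $\sum_j|c_j|$ over expansions $F=\sum_jc_je^{i\omega_j\cdot x}$. Extending $\tanh$ from $[-B-3,B+3]$ to a smooth periodic function shows that $\|a_v\|\le K(B)$. Apply Lemma 8 with accuracy $\epsilon/3$.

We finish as in Barron [20]. Since $x$ has integer entries, we may take $\omega_j\in[-\pi,\pi]^n$. The real part of each exponential term is then a multiple of a cosine with total variation $O(n)$ on the range of its argument. Consequently $P=A\,\mathbb ET$ for a random threshold function $T$, with $A\le n(2/\epsilon)^{C(\rho,B)}$. By Hoeffding's inequality, some average of $O(n(1+A^2/\epsilon^2))$ samples of $AT$ is uniformly within $\epsilon/3$ of $P$. Replace each threshold function by a sufficiently steep tanh. ∎

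### 5.3 A Seminorm for Formulas

In Sections 5.3–5.5, the inputs may range over any finite set $X$. Let $\mathcal T$ be a family of $\pm1$-valued functions on $X$ that separates points and contains every $\operatorname{sign}(h_i-t)$, $t\in\mathbb R$. In the main application, $X$ is the cube and $\mathcal T$ consists of all threshold functions.

A *gate* is a map $\phi:\mathbb R^2\to\mathbb R$ that is $2$-Lipschitz for the maximum norm. Sums, differences and averages are gates. We define classes of *real formulas* for all integers $D$:

- For $D\le0$, the class $\mathcal F_D$ consists of the constants.
- For $D\ge1$, it consists of the functions $aT+b$ with $T\in\mathcal T$ and $|a|\le1$, and the functions $\phi(F,F')$ with $\phi$ a gate and $F,F'\in\mathcal F_{D-1}$.

These classes increase with $D$, and each is closed under composition with $1$-Lipschitz maps of $\mathbb R$. Kraft's inequality gives a useful rule. If $F_j\in\mathcal F_{D-d_j}$ and $\sum_j2^{-d_j}\le1$, then combining the $F_j$ by an associative and commutative gate gives an element of $\mathcal F_D$.

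For $F:X\to\mathbb R$, define

$$
e_D(F)=\inf_{\hat F}\max_x\big(\mathbb E|\hat F(x)-F(x)|^4\big)^{1/4},\qquad
\mathcal B=\{F:e_D(F)\le2^{-D/12}\text{ for all }D\in\mathbb Z\},
$$

where $\hat F$ ranges over finitely supported random elements of $\mathcal F_D$. The set $\mathcal B$ contains $\mathcal T$. It is stable under adding constants and under multiplication by numbers in $[-1,1]$. Set

$$
[F]=\inf\{A>0:F/A\in\operatorname{conv}\mathcal B\}.
$$

The indicator of a point is a minimum of functions $(1\pm T)/2$, so a small multiple of it lies in $\mathcal B$. Hence $[\cdot]$ is a finite seminorm on the finite-dimensional space $\mathbb R^X$. It is therefore continuous and satisfies the triangle inequality for integrals. Note that $[a_v]\le1$.

Averaging many formulas could require much extra depth. The next lemma shows that it loses only a constant factor in accuracy.

**Lemma 9.** *There is an absolute constant $C_1$ such that $F/A\in\mathcal B$ whenever $A>C_1[F]$.*

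*Proof.* Let $F=\mathbb E_\omega F_\omega$ be a finite mixture of elements of $\mathcal B$. It suffices to show that $e_D(F)\le C2^{-D/12}$. Since $e_0(F_\omega)\le1$, we may subtract constants and assume $|F_\omega|\le1$. This settles $D\le3$.

Let $D=L+3$ with $L\ge1$. Choose random $\hat F_{\omega,l}\in\mathcal F_l$ with $L^4$ error at most $2\cdot2^{-l/12}$, taking $\hat F_{\omega,0}=0$. With $\omega$ random, put

$$
Y_l=\hat F_{\omega,l}-\hat F_{\omega,l-1}\in\mathcal F_{l+1}.
$$

At every $x$, its $L^4$ norm is at most $5\cdot2^{-l/12}$. Let $\bar Y_l$ be the average of $2^{\lfloor(L-l)/2\rfloor}$ independent copies of $Y_l$. Then $\bar Y_l\in\mathcal F_{D-d_l}$ with $d_l=2+\lceil(L-l)/2\rceil$. Since $\sum_l2^{-d_l}\le3/4$, the sum $\hat F=\sum_{l=1}^L\bar Y_l$ belongs to $\mathcal F_D$.

The expectation of $\hat F$ telescopes, and lies within $2\cdot2^{-L/12}$ of $F$. Averaging $N$ independent copies of a centered variable multiplies its $L^4$ norm by at most $3^{1/4}N^{-1/2}$. The total error is therefore at most

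$$
2\cdot2^{-L/12}+C\sum_{l=1}^L2^{-l/12}\,2^{-(L-l)/4}\le C2^{-L/12}.\qquad∎
$$

**Lemma 10.** *Suppose $|\phi(a,b)-\phi(a',b')|\le\ell_1|a-a'|+\ell_2|b-b'|$ on a closed rectangle containing the range of $(F,F')$. Then*

$$
[\phi(F,F')]\le C\big(\ell_1[F]+\ell_2[F']\big).
$$

*In particular, $[FF']\le C(\|F'\|_\infty[F]+\|F\|_\infty[F'])$.*

*Proof.* We may assume $\ell_1+\ell_2>0$. Extend $\phi$ by projection onto the rectangle. Take $A>C_1[F]$ and $A'>C_1[F']$. The map $\phi(Aa,A'b)/(\ell_1A+\ell_2A')$ is a gate. Applying it to approximations of $F/A$ and $F'/A'$ from $\mathcal F_{D-1}$ gives

$$
e_D\Big(\frac{\phi(F,F')}{\ell_1A+\ell_2A'}\Big)\le2^{-(D-1)/12}.
$$

Now let $A$ and $A'$ decrease to their lower bounds. ∎

### 5.4 Products Along a Path

A perturbation passing through a spin of magnetization $m$ is attenuated by roughly $1-m^2$. We need to control products of $t$ such factors. The exponent $1/2$ in the next lemma is exactly what Section 5.5 requires.

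**Lemma 11.** *If $b_1,\dots,b_t:X\to[0,1]$ satisfy $[b_j]\le M$, then $\big[\prod_j(1-b_j^2)\big]\le CM\sqrt t$.*

*Proof.* **Fourth powers.** Let $\Pi(z)=\prod_j(1-z_j^4)$. We first show that, for functions $z_j:X\to[0,1]$,

$$
[\Pi(z)]\le C\Big(\sum_j[z_j]^3\Big)^{1/3}. \tag{4}
$$

On $[0,1]^t$ we have

$$
\sum_j|\partial_j\Pi|^{4/3}\le4^{4/3}\sum_jz_j^4\prod_{k\ne j}(1-z_k^4)\le4^{4/3},
$$

because the last sum is the probability that exactly one of $t$ independent events occurs. By Hölder's inequality, $\Pi$ is $4$-Lipschitz for the $\ell^4$ norm.

Take $A_j>C_1[z_j]$, and put $A=(\sum_jA_j^3)^{1/3}$ and $d_j=\lceil3\log(A/A_j)\rceil$. Then $\sum_j2^{-d_j}\le1$. Given $D$, approximate $z_j/A_j$ by a random $\hat F_j\in\mathcal F_{D-d_j}$ with $L^4$ error at most $2\cdot2^{-(D-d_j)/12}$. Let $\hat z_j=\operatorname{clip}(A_j\hat F_j)$, where $\operatorname{clip}$ is the projection onto $[0,1]$.

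The function $(1-\hat z_j^4)/(4A)$ is a $1$-Lipschitz function of $\hat F_j$. Combine these functions by the gate $(a,b)\mapsto\operatorname{clip}(4Aa)\operatorname{clip}(4Ab)/(4A)$. This shows that $\Pi(\hat z)/(4A)\in\mathcal F_D$. At each input,

$$
\mathbb E\Big|\frac{\Pi(\hat z)-\Pi(z)}{4A}\Big|^4
\le16\sum_j\Big(\frac{A_j}A\Big)^4\,2^{-(D-d_j)/3}
\le C2^{-D/3}\sum_j\Big(\frac{A_j}A\Big)^3=C2^{-D/3}.
$$

Thus $[\Pi(z)]\le CA$, which proves (4).

**Squares.** Let $\xi_j\ge1$ be independent, with $\mathbb P[\xi_j>u]=1/(2u^2)$ for $u\ge1$. For $0<b\le1$,

$$
\mathbb E\min\{1,\xi_jb\}^4=b^4+\int_1^{1/b}\frac{4b^4u^3}{2u^2}\,du=b^2,
$$

and the two ends also agree at $b=0$. Hence $\prod_j(1-b_j^2)=\mathbb E\,\Pi(z)$ with $z_j=\min\{1,\xi_jb_j\}$. By (4) and Lemma 10, its seminorm is at most $CM\,\mathbb E\|\xi\|_3$.

The coordinates of $\xi$ above $\sqrt t$ have expected sum $O(\sqrt t)$. The other coordinates have expected sum of cubes $O(t^{3/2})$. So $\mathbb E\|\xi\|_3=O(\sqrt t)$. ∎

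### 5.5 Approaching the Critical Point

We now damp the recursion (3) at spins whose magnetization is smaller than a parameter $s$. The damping changes the output by $O(s)$. We will show that halving $s$ raises our bound on the seminorm by only a constant factor.

**Proposition 12.** *Assume (2) with $\rho=1$, and let $0<\epsilon\le1$. There are $1\le A\le(2/\epsilon)^C$, $D\le C\log(2/\epsilon)$ and a random $\hat F\in\mathcal F_D$ such that $\mathbb P[|A\hat F(x)-\mu(x)|>\epsilon]\le1/16$ for every $x$.*

*Proof.* **The damped recursion.** For $s\in[0,2]$ and $m\in[-1,1]$, let

$$
\beta_s(m)=\operatorname{clip}(s-|m|),\qquad
\phi_{u,s}(m)=\int_0^m\frac{1-\beta_s(z)^2}{1-\theta_u^2z^2}\,dz.
$$

Define $m_v(s)=\tanh(h_v+r_v(s))$ and $r_v(s)=\sum_u\theta_u\phi_{u,s}(m_u(s))$, with the sum over the children of $v$. At $s=0$ this is (3), and at $s=2$ every $r_v$ vanishes. We always have $|r_v|\le3$.

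Let $M(s)=\max_v[m_v(s)]$, a continuous function of $s$. The fraction in (3) is Lipschitz in $(a_v,r_v)\in[-1,1]\times[-3,3]$, so Lemma 10 gives

$$
M(s)\le C\big(1+\max_v[r_v(s)]\big). \tag{5}
$$

**Its derivative.** The function $\phi_{u,s}(m)$ is continuously differentiable in $(s,m)$. Writing a dot for $d/ds$, we get

$$
\dot r_v=\sum_u\theta_u(g_u+q_u\dot r_u), \tag{6}
$$

where

$$
g_u=-\int_0^{m_u}\frac{2(s-|z|)\,\mathbf1\{0<s-|z|<1\}}{1-\theta_u^2z^2}\,dz,
$$

$$
q_u=(1-b_u^2)\big(1-\beta_s(m_u)^2\big),\qquad b_u=|m_u|\sqrt{\frac{1-\theta_u^2}{1-\theta_u^2m_u^2}}.
$$

The term $g_u$ is $5s$-Lipschitz in $m_u$. Hence

$$
|g_u|\le3s^2,\qquad[g_u]\le CsM(s).
$$

Both $b_u$ and $\beta_s(m_u)$ lie in $[0,1]$ and are $C$-Lipschitz in $m_u$, so their seminorms are at most $CM(s)$. If $|m_u|\ge s/2$ then $b_u\ge s/4$, and otherwise $\beta_s(m_u)\ge s/2$. In either case

$$
0\le q_u\le e^{-s^2/16}.
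$$

**The sum over paths.** Iterating (6) gives

$$
\dot r_v=\sum_{t\ge0}\ \sum_{u_1,\dots,u_{t+1}}\theta_{u_1}\cdots\theta_{u_{t+1}}\;q_{u_1}\cdots q_{u_t}\;g_{u_{t+1}}, \tag{7}
$$

where $v,u_1,\dots,u_{t+1}$ ranges over descending paths. For each $t$, the coefficients $\theta_{u_1}\cdots\theta_{u_{t+1}}$ do not depend on $x$, and their absolute values sum to at most $2$. For $0<s\le2$ it follows that $|\dot r_v|\le6s^2\sum_te^{-ts^2/16}\le C$. Therefore

$$
|m_o(s)-\mu|\le Cs. \tag{8}
$$

To bound the seminorm, split $q_{u_1}\cdots q_{u_t}$ into two halves. Each half has supremum at most $Ce^{-ts^2/32}$, and seminorm at most $CM(s)\sqrt t$ by Lemma 11. Two applications of the product rule in Lemma 10 give

$$
[q_{u_1}\cdots q_{u_t}g_{u_{t+1}}]\le CM(s)\,(s+s^2\sqrt t)\,e^{-ts^2/32}.
$$

Summing in (7), we obtain

$$
[\dot r_v]\le CM(s)\big(s\cdot s^{-2}+s^2\cdot s^{-3}\big)\le\frac{CM(s)}s.
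$$

Since $r_v(2)=0$, inequality (5) becomes

$$
M(s)\le C+C\int_s^2\frac{M(z)}z\,dz.
$$

Grönwall's inequality yields $M(s)\le C(2/s)^C$. None of these constants depends on the tree.

**The approximation.** By (8), we can choose $s=c\epsilon$ so that $|m_o(s)-\mu|\le\epsilon/2$. By Lemma 9, $m_o(s)/A\in\mathcal B$ for some $1\le A\le(2/\epsilon)^C$. For a suitable $D\le C\log(2/\epsilon)$, some random $\hat F\in\mathcal F_D$ makes the $L^4$ norm of $A\hat F-m_o(s)$ at most $\epsilon/4$ at every input. Markov's inequality completes the proof. ∎

*Proof of Theorem 6(d).* Suppose there are $N$ spins. The output mean is a continuous function of $(\tanh h_i)_i\in[-1,1]^N$. We can therefore round each field to a finite grid while changing the mean by at most $\epsilon/2$. Let $X$ be the set of grid vectors, and let $\mathcal T=\{\operatorname{sign}(h_i-t)\}$. Apply Proposition 12 with accuracy $\epsilon/2$. An element of $\mathcal F_D$ reads at most $2^D$ fields, however fine the grid is. ∎

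### 5.6 From Real Formulas to Boolean Formulas

Implementing each real gate by a binary arithmetic circuit would cost more than constant depth per gate. We avoid this with the Karchmer–Wigderson theorem [18], in the following form.

Alice holds $x\in X_+$ and Bob holds $x'\in X_-$. Suppose a deterministic protocol of at most $k$ bits always identifies a threshold function with $T(x)=1$ and $T(x')=-1$. Then some formula of depth at most $k$ equals $1$ on $X_+$ and $-1$ on $X_-$.

**Lemma 13.** *Let $X$ be the cube and $\mathcal T$ the threshold functions. If $F\in\mathcal F_D$ with $D\ge0$, and $0<\epsilon\le1$, then some formula of depth $O(D+\log(2/\epsilon))$ equals $\operatorname{sign}F$ wherever $|F|\ge\epsilon$.*

*Proof.* Let $X_\pm=\{\pm F\ge\epsilon\}$. If either set is empty, use a constant. Otherwise, the players walk down the real formula for $F$. They maintain an integer $j$ such that their values at the current node differ by at least $2^j$. Initially $j=j_0=\lfloor\log(2\epsilon)\rfloor$.

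At a gate, their values at one of the two inputs differ by at least $2^{j-1}$. For $k=j-2,j-1,\dots$, they exchange $\lfloor2^{-k}H\rfloor\bmod8$ for both inputs $H$. They stop as soon as the two residues of some input have cyclic distance at least $2$.

They do stop, because a difference in $[2^{k+1},2^{k+2})$ makes the integer parts differ by $2$, $3$ or $4$. When they stop, their values at the selected input differ by more than $2^k$. They move to that input and set $j=k$.

This step takes $k-j+3$ rounds of $12$ bits. The walk ends at a leaf $aT+b$ with $T(x)\ne T(x')$. The difference there is at most $2$, so the final $j$ is at most $1$. The total number of rounds telescopes to at most $3D+1-j_0$. Alice then announces $T(x)$, which selects $T$ or $-T$. ∎

*Proof of Theorem 6(c).* Apply Proposition 12 with $\epsilon=\gamma/2$. For each $x$, we have $f(x)\hat F(x)\ge\gamma/(2A)$ with probability at least $15/16$. Apply Lemma 13 to every realization of $\hat F$, with $\gamma/(2A)$ in place of $\epsilon$. The resulting random formula has depth $O(\log(2/\gamma))$ and is correct with at least that probability. ∎

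## 6 What Does This Mean for Hardware?

For fixed $\kappa<1$, the average-and-sign circuits cannot in general be replaced by more spins. Two small blocks in series compute $\mathrm{IP}_n$ with inverse-polynomial margins: the first forms the $n$ conjunctions, and the second takes their parity. Any single machine in this regime has exponentially small margin for the same function. By Theorem 6(a), this also applies to sparse chips run a fixed distance inside the tree uniqueness region.

The trained blocks of [1] lie on the other side. Their reported row sums of $\tanh|J_{ij}|$ are between 50 and 250 at $\delta=1$. Read as sums over free spins, these give $\kappa(J)\ge2.5$ at $\delta=0.05$. Such values are compatible with fast mixing, which can be certified by spectral conditions [21]. Proposition 4 shows that fast mixing does not by itself force a collapse.

Our results have three practical limits. The exponents are large and have not been optimized. The critical construction has high degree and needs finely tuned couplings. Finally, the upper bounds concern equilibrium means, so they do not cover readouts that exploit transients, such as the high-$\delta$ behavior observed in [1].

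## 7 Conclusion

When spins are unlimited, the Dobrushin constant determines what an Ising machine can compute with inverse-polynomial margin. Below one, the machine reduces to a low-degree polynomial in threshold functions. At one, it computes exactly the functions with logarithmic-depth formulas, and polynomially many spins in two layers suffice. Above one, there is no size-independent restriction. We leave open the exact exponent relating critical margin to formula size, and whether polynomial-size critical machines of bounded degree compute all of $\mathsf{NC}^1$.

## References

[1] A. G. Moore et al. Scaling Up Thermodynamic AI Models. arXiv:2607.00170, 2026.

[2] A. G. Moore. Correspondence Between Ising Machines and Neural Networks. arXiv:2511.00746, 2025.

[3] I. Parberry and G. Schnitger. Relating Boltzmann machines to conventional models of computation. *Neural Networks*, 1989.

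[4] S. Goel, A. Klivans and F. Koehler. From Boltzmann Machines to Neural Networks and Back Again. arXiv:2007.12815, 2020.

[5] J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NeurIPS*, 2013.

[6] T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

[7] A. Moitra, E. Mossel and C. Sandon. Parallels Between Phase Transitions and Circuit Complexity? arXiv:1904.05483, 2019.

[8] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006. For general couplings and fields, see J. Zhang, H. Liang and F. Bai, Approximating partition functions of the two-state spin system, *Information Processing Letters*, 2011.

[9] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[10] J. Liu, A. Sinclair and P. Srivastava. Fisher zeros and correlation decay in the Ising model. *Journal of Mathematical Physics*, 2019.

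[11] Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537, 2026.

[12] X. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid Mixing at the Uniqueness Threshold. arXiv:2411.03413, 2024.

[13] T. Miao. Near-linear-Time Sampling of the Ferromagnetic Ising Model at the Tree Uniqueness Threshold. arXiv:2611.04786, 2026.

[14] Postselection in Thermal Correlations: The Sign of Spin Influence in the Ising Model at Fixed Temperature. arXiv:2612.31234, 2026.

[15] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[16] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications*, 2021.

[17] A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[18] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 1990.

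[19] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[20] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[21] H. Guo, D. A. Spielman and X. Zhang. Subgaussian Vector Balancing by an Ising Model. arXiv:2610.18639, 2026.

[22] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 1993.

[23] A. Chattopadhyay, S. Lovett and M. Vinyals. Equality alone does not simulate randomness. *CCC*, 2019.

## Appendix A: Sweep Counts

We prove Lemma 1. Flipping spin $j$ changes the conditional probability that $\sigma_i=1$ by at most $|J_{ij}|$. Couple two chains by using the same uniform variable for each update. After $t$ sweeps, their output spins disagree with probability at most $p_t=\min\{1,(|J|^{2t}\mathbf1)_o\}$.

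Take one chain to be stationary. Then, from any state, the mean of $\sigma_o$ after $t$ sweeps is within $2p_t$ of $\mu$. By the Markov property,

$$
\big|\mathbb E(\sigma_o^{(g)}-\mu)(\sigma_o^{(g+t)}-\mu)\big|\le4p_t.
$$

Summing over pairs of sweeps gives $\mathbb E(\bar\sigma-\mu)^2\le8\tau/G$.

For the lower bound, a sweep acts on functions of the output layer as $P^*P$, where $P$ is conditional expectation given the hidden layer. This operator is positive semidefinite, so all stationary autocovariances are nonnegative. Keeping only the diagonal terms gives $\operatorname{Var}\bar\sigma\ge(1-\mu^2)/G$. ∎

## Appendix B: The Complexity of Inner Product

The function $\mathrm{IP}_n$ is a product of $n$ threshold functions, so $w(\mathrm{IP}_n)\le n$. A balanced parity formula gives $d(\mathrm{IP}_n)=O(\log n)$. For the lower bounds we use the correlation method of [22], with a recursive rectangle partition of the kind used in [23].

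Consider a rectangle of inputs $(x,y)$ of density $a$, and a threshold function $T$. Order the rows and columns so that $T$ is nondecreasing in both. Split the columns according to the value of $T$ in a median row. This gives two rectangles on which $T$ is constant, which together cover the median row. It leaves two further rectangles of total density at most $a/2$. Repeat on those.

At stage $j$ there are at most $2^j$ unresolved rectangles, of total density at most $2^{-j}a$. By concavity, the $3/4$ powers of their densities sum to at most $2^{-j/2}a^{3/4}$. The final partition therefore has densities $a_i$ with

$$
\sum_ia_i^{3/4}\le2\sum_{j\ge0}2^{-j/2}a^{3/4}\le7a^{3/4}.
$$

Applying this to $k$ threshold functions in turn, we partition all inputs into rectangles on which all $k$ are constant, with $\sum_ia_i^{3/4}\le7^k$.

Lindsey's lemma states that a rectangle $R$ of density $a$ satisfies $|\mathbb E[\mathrm{IP}_n\mathbf1_R]|\le a^{1/2}2^{-n/2}$ under the uniform distribution. This quantity is also at most $a$, and hence at most $a^{3/4}2^{-n/4}$. So every $\pm1$-valued function of $k$ threshold functions has correlation at most $7^k2^{-n/4}$ with $\mathrm{IP}_n$.

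Averaging the definitions of $w=w(\mathrm{IP}_n)$ and $d=d(\mathrm{IP}_n)$ over uniform inputs now gives

$$
2^{-w}\le7^w2^{-n/4},\qquad\tfrac13\le7^{2^d}2^{-n/4}.
$$

Thus $w\ge n/16$ and $d\ge\log n-O(1)$. ∎
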